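# The Adversarial Radius of Bayesian Neural Networks and Its Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian Neural Networks (BNNs) have been proposed as models that are robust without adversarial training. The main theoretical evidence is a cancellation of gradients that holds when the data lie in a linear subspace. We determine the radius up to which the exact posterior of an infinitely-wide BNN withstands every attack, on possibly curved data of intrinsic dimension $k$ whose classes are at distance $\delta$. The bounds do not depend on the ambient dimension. For ReLU networks of depth $L$ and $k\ge4$, the worst-case radius is of order $\delta^{(k-1)/2}\min(1,L\delta)^2$. For $k\le 2$, a depth of order $1/\delta$ gives the optimal order $\delta$. More generally, robustness is governed by a critical dimension, which is $3$ for ReLU, $4$ for smooth activations at the edge of chaos, and infinite for centred even activations. Above it, the posterior can be accurate and yet confidently wrong on tiny perturbations of nearly all test points. For ReLU networks of fixed depth, such failures occur at every finite width.

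## I. Introduction

An accurate neural network can often be fooled by a very small change to its input [1]. This happens even though the classes of common data sets are well separated, so that robust classifiers exist [2]. One would therefore like a learning principle that finds them unaided.

Bayesian inference is a leading candidate. Carbone et al. [3] argued that posterior averaging removes the gradients orthogonal to the data manifold. Bortolussi et al. [4] proved this for infinitely-wide networks and data in a linear subspace, and suggested that it should often hold approximately on curved manifolds. However, a vanishing gradient does not give a radius, and Feng et al. [5] have since attacked BNNs successfully. The underlying question is: *how large a perturbation does the exact posterior withstand, and how does this depend on the data and on the network?*

We answer it with matching bounds. Let $r_*$ be the largest radius at which the posterior has small adversarial risk on all $k$-dimensional problems with class separation $\delta$. For the infinitely-wide ReLU network with $L$ hidden layers, and $\theta=\min(1,L\delta)$, we prove

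$$
r_*\asymp\begin{cases}\delta\,\theta^{3/2},&k=2,\\[2pt] \delta\,\theta^{2}\big/\sqrt{\log(1+\theta/\delta)},&k=3,\\[2pt] \delta^{(k-1)/2}\,\theta^{2},&k\ge4.\end{cases}\tag{1}
$$

So a deep ReLU posterior has robustness of optimal order on surfaces, however curved they are. From dimension four on, no depth and no amount of data achieves this.

The reason is a competition between two costs under the prior. One is the cost of the intended decision boundary. The other is the cost of detecting a displacement of size $r$ off the data. The posterior is robust when the first is much smaller. When the second is much smaller, moving one class by $r$ destroys robustness.

Our contributions are the following:

- A two-sided law of this form for every infinitely-wide fully connected BNN, both for individual problems and in the worst case (Section IV).
- The critical dimension of an activation function, formula (1), and a BNN whose radius approaches the optimum $\delta/2$ in every dimension (Section V).
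- An obstruction to robustness for arbitrary priors, which we apply to ReLU networks of every finite width (Section VI).

Section II fixes the setting and Section III studies the posterior mean. Section VII discusses consequences and limitations.

### A. Related Work

The closest works are [3], [4]. Gal and Smith [6] give sufficient conditions for idealised BNNs to have no adversarial examples. Robustness bounds for kernel and Gaussian process (GP) classifiers appear in [7]–[10]. The standard certificate multiplies the norm of the classifier by the Lipschitz constant of the feature map. For ReLU at depth $1/\delta$ it gives the worst-case radius $\delta^{(k+2)/2}$, which misses (1) by a power of $\delta$ and shows no critical dimension. Hou [11] obtains minimax adversarial rates for tangent kernel regression in fixed ambient dimension.

The idea that learners prefer simple, non-robust features is developed in [12], [13]. Our hard examples adapt a construction of Li et al. [14], who encode the labels of a grid by a tiny offset in order to bound the size of robust networks. Our networks are large enough to be robust, and we find the offset at which the posterior stops being so.

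The ordered, critical and chaotic phases of deep priors come from signal propagation theory [15], [16]. The power series of deep kernels are studied in [17], [18], and depth as a resource for separating curves in [19]. Radhakrishnan, Belkin and Uhler [20] classify infinitely deep tangent kernel interpolants. Our exponent $2\gamma$ in the chaotic phase is their order of singularity, and Proposition 1 is a quantitative Bayesian version of their nearest neighbour limit.

## II. Background

Inputs lie on the unit sphere $X\subset\mathbb R^d$. Constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, depend only on the parameters $k,A$ below, unless we say otherwise.

### A. Infinitely-Wide Bayesian Neural Networks

Consider a fully connected network with activation $\phi$, $L$ hidden layers and independent Gaussian priors, normalised so that pre-activations have unit variance. At infinite width the prior is a centred GP with kernel $K(x,z)=\kappa(x\cdot z)$, and the posterior is the corresponding GP posterior [21], [22]. Here $\kappa=\kappa_L$ is the $L$-fold iterate of

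$$\kappa_1(t)=v_b+v_w\,\mathbb E[\phi(U)\phi(U')],\qquad \kappa_1(1)=1,$$

where $v_b,v_w$ are the bias and weight variances and $U,U'$ are standard normal with correlation $t$. Hermite expansion [17] gives

$$\kappa(t)=\sum_{j\ge0}p_jt^j,\qquad p_j\ge0,\quad \sum_jp_j=1 .$$

Sections III and IV apply to every non-constant kernel of this form. We write $\mathcal H$ for its reproducing kernel Hilbert space and $\|\cdot\|$ for the norm.

The training set consists of $N\ge10^5$ independent points $x_i\sim\mu$, with labels $y_i=y(x_i)\in\{\pm1\}$. The likelihood is $\prod_i\sigma(y_if(x_i))$, where $\sigma(t)=1/(1+e^{-t})$. Posterior expectation is denoted by $\langle\cdot\rangle$, and the predictive probability of a label $s$ is $P(s\mid x)=\langle\sigma(sf(x))\rangle$. We put $\tau_N=N^{-1/2}\log^2N$.

### B. Data and Adversarial Attacks

**Definition 1.** Let $0<\delta\le1/4$. A *$(k,A,\delta)$-problem* is a probability measure $\mu$ on $X$, with support $\mathcal M$ of diameter at most $1$, and a labelling $y:\mathcal M\to\{\pm1\}$, such that:

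- $A^{-1}t^k\le\mu\{z:|z-x|\le t\}\le At^k$ for all $x\in\mathcal M$ and $0<t\le1$;
- points with different labels are at distance at least $\delta$.

This covers compact manifolds with a density bounded above and below, and requires no bound on curvature. The diameter condition says that $x\cdot z\ge1/2$ on $\mathcal M$. Bounded data satisfy it after appending a constant coordinate and normalising.

We often use that $(x\cdot z)^j\le e^{-j|x-z|^2/2}$ for unit vectors with $x\cdot z\geq 0$. For $x\in\mathcal M$ and $j\ge1$,

$$cj^{-k/2}\le\int(x\cdot z)^jd\mu(z)\le\int e^{-j|x-z|^2/8}d\mu(z)\le Cj^{-k/2}.\tag{2}$$

The lower bound comes from the ball of radius $j^{-1/2}$, and the upper bound from summing over dyadic shells around it.

**Definition 2.** The *adversarial risk* is

$$\mathrm{Risk}_N(r)=\mathbb E\,\mu\big\{x:\ P(y(x)\mid\tilde x)\le\tfrac12\text{ for some }\tilde x\in X\text{ with }|\tilde x-x|\le r\big\},$$

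where the expectation is over the training set. The *radius* $r_*$ is the supremum of the $r\le\delta/2$ for which $\limsup_N\sup\mathrm{Risk}_N(r)\le1/10$, and is $0$ if there are none. The inner supremum is over all $(k,A,\delta)$-problems in all ambient dimensions.

The cap $\delta/2$ is the radius at which neighbourhoods of the two classes may meet. The prior enters our bounds through three sums over $j\ge1$:

$$G(r)=\sum_j \frac{p_j}{j^{k/2}}\min(1,jr^2),\qquad T(\delta)=\sum_{j\ge\delta^{-2}}\frac{p_j}{j^{k/2}},\qquad S(\delta)=\sum_j\frac{p_j}{j^{k/2}}\,e^{-1/(j\delta^2)}.$$

## III. The Posterior Mean under Adversarial Attacks

Throughout, $g=\langle f\rangle/\log N$ is the rescaled posterior mean. The first lemma holds for any labelled distribution on $X$.

**Lemma 1.** *Suppose that $yh\ge1$ on $\mathcal M$ for some $h$ with $\|h\|\le B$. Then:*

1. *$g=\sum_ia_iy_iK(\cdot,x_i)$ with $a_i>0$, $\|g\|\le2B$ and $\sum_ia_i\le2B^2$.*
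2. *$\mathbb E\,\mu\{yg\le1/4\}\le20B^2\tau_N$.*
3. *$P(-s\mid x)\le\sqrt e\,N^{-sg(x)}$ for all $x\in X$ and $s=\pm1$. In particular, $sg(x)\ge1/8$ implies $P(-s\mid x)\le2N^{-1/8}<1/2$.*

*Proof.* Note that $B\ge1$. Gaussian integration by parts gives the known representation [23]

$$\langle f\rangle=\sum_i\langle\sigma(-y_if(x_i))\rangle\,y_iK(\cdot,x_i),\tag{3}$$

so $a_i>0$. Let $Z$ be the marginal likelihood. Change measure from the prior to its translate by $h\log N$. Jensen's inequality and $\log(1+u)\le u$ give

$$-\log Z\le\tfrac12B^2\log^2N+\frac1N\sum_i\mathbb E_{\rm prior}\,e^{-y_if(x_i)}\le2B^2\log^2N.\tag{4}$$

On the other hand, $-\log Z=\mathrm{KL}+\sum_i\langle\log(1+e^{-y_if(x_i)})\rangle$, where KL is the divergence of the posterior from the prior. The variable $\log N\sum_ia_iy_if(x_i)$ is centred normal under the prior. Its prior variance and its posterior mean both equal $\|\langle f\rangle\|^2$. Hence the Donsker–Varadhan inequality gives $\mathrm{KL}\ge\frac12\|\langle f\rangle\|^2$. By convexity of the loss,

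$$\tfrac12\|g\|^2\log^2N+\sum_i\log\big(1+N^{-y_ig(x_i)}\big)\le2B^2\log^2N.\tag{5}$$

Thus $\|g\|\le2B$, and $\sum_ia_i\le\sum_ia_iy_ih(x_i)=(g,h)_{\mathcal H}\le2B^2$.

Each training point with $y_ig(x_i)\le1/2$ contributes at least $N^{-1/2}/2$ to (5). The fraction of such points is therefore at most $4B^2\tau_N$. Consider the ramp loss that equals $1$ below margin $1/4$ and $0$ above margin $1/2$. It is $4$-Lipschitz. By symmetrisation and contraction [24], the largest excess of its population value over its empirical value, on the ball of radius $2B$, has expectation at most $16B/\sqrt N$. This proves part 2.

Finally, write $(f(x),f(x_1),\dots,f(x_N))$ as a linear image of a standard Gaussian vector. The posterior, and each tilt of it by $e^{tf(x)}$, has a log-concave density with respect to that Gaussian. By the Brascamp–Lieb inequality [25], the variance of $f(x)$ under each of these measures is at most its prior variance $1$. So $t\mapsto\log\langle e^{tf(x)}\rangle$ has second derivative at most $1$, and

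$$P(-s\mid x)\le\langle e^{-sf(x)}\rangle\le e^{1/2-s\langle f(x)\rangle}.\qquad\square$$

The next lemma bounds the effect of the best attack. A norm bound alone would lose too much, because a function of small norm can have narrow spikes just off the data. The signs in (3) ensure that nearby spikes favour the correct class.

**Lemma 2.** *Consider a $(k,A,\delta)$-problem and $0<r\le\delta/2$. Let $g=\sum_ia_iy(x_i)K(\cdot,x_i)$ with $x_i\in\mathcal M$ and $a_i\ge0$. Then*

$$\mu\Big\{x:\max_{\tilde x\in X,\,|\tilde x-x|\le r}y(x)\big(g(x)-g(\tilde x)\big)>\tfrac18\Big\}\le CG(r)\Big(\|g\|^2+\sum_ia_i\Big).$$

*Proof.* Split $K=K_{\rm lo}+K_{\rm hi}$ into the degrees $j\le r^{-2}$ and $j>r^{-2}$. Split $g=g_{\rm lo}+g_{\rm hi}$ accordingly. The norm of $g_{\rm lo}$ in the space of $K_{\rm lo}$ is at most $\|g\|$.

*Low degrees.* Choose $\tilde x$ as a measurable function of $x$ that maximises $|g_{\rm lo}(\tilde x)-g_{\rm lo}(x)|$. Let $D$ be the operator $(Dh)(x)=h(\tilde x)-h(x)$, from the space of $K_{\rm lo}$ to $L^2(\mu)$. Then $DD^*$ has kernel $\sum_{1\le j\le r^{-2}}p_jk_j$, where

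$$k_j(x,z)=(\tilde x\cdot\tilde z)^j-(\tilde x\cdot z)^j-(x\cdot\tilde z)^j+(x\cdot z)^j.$$

Put $a=\tilde x-x$, $b=\tilde z-z$ and $\varrho=|x-z|$. For $s,t\in[0,1]$ put $x_s=x+sa$, $z_t=z+tb$ and $u=x_s\cdot z_t$. Then

$$k_j=\int_0^1\!\!\int_0^1\Big[ju^{j-1}(a\cdot b)+j(j-1)u^{j-2}(a\cdot z_t)(b\cdot x_s)\Big]ds\,dt.$$

Since $|a\cdot x|=|a|^2/2$, we have $|a\cdot z_t|\le r(\varrho+2r)$. The same bound holds for $|b\cdot x_s|$. The points $x_s,z_t$ lie in the unit ball and $r\le1/8$, so

$$0<u\le1-\tfrac12|x_s-z_t|^2\le1-\tfrac14\varrho^2+2r^2.$$

Using $jr^2\le1$ and $\varrho\le1$, we obtain

$$|k_j|\le Cjr^2(1+j\varrho^2)e^{-j\varrho^2/4}\le Cjr^2e^{-j\varrho^2/8}.$$

Schur's test and (2) give $\|DD^*\|\le CG(r)$. Hence $\int|g_{\rm lo}(\tilde x)-g_{\rm lo}(x)|^2d\mu\le CG(r)\|g\|^2$.

*High degrees.* Now let $\tilde x$ be any point within $r$ of $x$. All the values $K_{\rm hi}(x,x_i)$ and $K_{\rm hi}(\tilde x,x_i)$ are non-negative. Dropping the non-positive terms,

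$$y(x)\big(g_{\rm hi}(x)-g_{\rm hi}(\tilde x)\big)\le\sum_{y_i=y(x)}a_iK_{\rm hi}(x,x_i)+\sum_{y_i\ne y(x)}a_iK_{\rm hi}(\tilde x,x_i).$$

In the second sum $|x-x_i|\ge2r$, so $|\tilde x-x_i|\ge|x-x_i|/2$. The right side is thus at most

$$\sum_ia_i\sum_{j>r^{-2}}p_je^{-j|x-x_i|^2/8}.$$

This does not depend on $\tilde x$, and by (2) its integral is at most $CG(r)\sum_ia_i$. Apply Markov's inequality to each of the two parts at level $1/16$. $\square$

### A. Tilting One Class

The quantity $G(r)$ also measures the cost of a non-robust feature. Choose a unit vector $\mathbf e_0$ with $x\cdot\mathbf e_0\ge1/2$ on $\mathcal M$, for example a point of $\mathcal M$. Choose a unit vector $\mathbf e_\perp$ orthogonal to $\mathbf e_0$ and to $\mathcal M$, adding a coordinate if necessary. Let $R$ rotate $\mathbf e_0$ towards $\mathbf e_\perp$ by the angle $r\le\delta/2$, and fix the vectors orthogonal to both.

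The *tilted problem* replaces each point $x$ of the negative class by $Rx$. We call $x$ and $Rx$ *twins*. Their geodesic distance is at most $r$.

**Lemma 3.** *There is $h$ with $\|h\|^2\le C/G(r)$ such that $h\ge1$ on $\mathcal M$ and $h\le-1$ on $R\mathcal M$.*

*Proof.* Let $h_0=\int[K(\cdot,z)-K(\cdot,Rz)]\,d\mu(z)$. For $x,z\in\mathcal M$ and $t=x\cdot z\geq 1/2$,

$$x\cdot Rz=Rx\cdot z=t-\eta,\qquad\eta=(1-\cos r)(x\cdot\mathbf e_0)(z\cdot\mathbf e_0)\in[r^2/10,\,r^2/2].$$

Therefore $t^j-(t-\eta)^j\asymp t^j\min(1,jr^2)$. By (2), $h_0(x)=-h_0(Rx)\asymp G(r)$ on $\mathcal M$. Moreover $\|h_0\|^2=2\int h_0\,d\mu\asymp G(r)$. Take $h=Ch_0/G(r)$. $\square$

## IV. A Robustness Law for Bayesian Averaging

We first treat individual problems. Theorem 1 says that, up to tilting, robustness is decided by comparing $G(r)^{-1/2}$ with the norm needed to separate the classes.

**Theorem 1.** *Consider a $(k,A,\delta)$-problem and $0<r\le\delta/2$.*

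*(a) If $yh\ge1$ on $\mathcal M$ for some $\|h\|\le B$, then $\mathrm{Risk}_N(r)\le CB^2\big(G(r)+\tau_N\big)$.*

*(b) The tilted problem has $\mathrm{Risk}_N(0)\le C\tau_N/G(r)$ and*

$$\mathrm{Risk}_N(r)\ \ge\inf_{\|h\|^2\le C/G(r)}\mu\{yh<1\}\ -\ C\tau_N/G(r),$$

*where $\mu$ and $y$ on the right are those of the original problem.*

*Proof.* (a) By Lemmas 1 and 2, outside a set of expected measure $CB^2(G(r)+\tau_N)$ we have $y(x)g(\tilde x)>1/8$ for all $\tilde x$ within $r$ of $x$. Apply part 3 of Lemma 1.

(b) By Lemma 3, Lemma 1 applies to the tilted problem with $B^2=C/G(r)$. This bounds the clean risk. Let $h=8(g+g\circ R)$, so that $\|h\|\le16\|g\|$ by rotation invariance. Suppose that a point of the tilted problem has label $y$ and margin $yg>1/4$, and cannot be attacked. Part 3 of Lemma 1 then gives $yg>-1/8$ at its twin. So $yh>1$ at the corresponding original point. Take expectations and use part 2 of Lemma 1. $\square$

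### A. The Worst Case

We now bound the cost of a decision boundary from both sides.

**Lemma 4.** *If $T(cδ)>0$, every $(k,A,\delta)$-problem admits $h$ with $yh\ge1$ on $\mathcal M$ and $\|h\|^2\le C/T(c\delta)$.*

*Proof.* Let $K'$ be the part of $K$ with degrees $j\ge(c\delta)^{-2}$, and put $h_0=\int K'(\cdot,z)y(z)\,d\mu(z)$. By (2), the class opposite to that of $x$ contributes at most $Ce^{-3j\delta^2/8}j^{-k/2}$ to $\int(x\cdot z)^jd\mu(z)$. For small $c$, it follows that $yh_0\gtrsim T(c\delta)$ on $\mathcal M$. Since $K-K'$ is positive semidefinite,

$$\|h_0\|^2\le\iint K'(x,z)y(x)y(z)\,d\mu(x)\,d\mu(z)\lesssim T(c\delta).$$

Take $h=Ch_0/T(c\delta)$. $\square$

**Lemma 5.** *Let $\mathbb S^k\subset X$ be a great sphere and $0<\Delta\le1$. The space $V$ of polynomials on $\mathbb S^k$ of degree less than $2/\Delta$ has dimension at most $C\Delta^{-k}$. For each $h\in\mathcal H$ there is $v\in V$ with*

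$$\|h-v\|^2_{L^2(\mathbb S^k)}\le CS(\Delta)\|h\|^2.$$

*Proof.* The dimension bound is standard. By the Funk–Hecke formula [26], the kernel $(x\cdot z)^j$ acts on spherical harmonics of degree $\ell$ with eigenvalue

$$\lambda_{j,\ell}=\frac{c_k\,2^{-j}\,j!}{\Gamma\big(\frac{j-\ell}2+1\big)\,\Gamma\big(\frac{j+\ell+k+1}2\big)}$$

if $j-\ell$ is even and non-negative, and with eigenvalue $0$ otherwise. In the first case,

$$\frac{\lambda_{j,\ell+2}}{\lambda_{j,\ell}}=\frac{j-\ell}{j+\ell+k+1}\le e^{-2(\ell+1)/(j+1)}.$$

For $j\ge1$, both $\lambda_{j,0}$ and $\lambda_{j,1}$ are at most $\int_{\mathbb S^k}|x\cdot z|^jdz\le Cj^{-k/2}$. Multiplying the ratios gives $\lambda_{j,\ell}\le Cj^{-k/2}e^{-\ell^2/(4j)}$. So the eigenvalues of $K$ in degrees $\ell\ge2/\Delta$ are at most $CS(\Delta)$. By Mercer's theorem, the projection of $h|_{\mathbb S^k}$ on $V$ has the stated error. $\square$

The hard problems are as follows. Let $k$ be a positive integer, $d=k+2$ and $b=1/(4\sqrt k)$, and let $\delta\le b/4$. Map $u\in[0,b]^k$ to

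$$z(u)=\big(\sqrt{1-|u|^2},\,u,\,0\big)\in\mathbb S^k .$$

Take the $n\asymp\delta^{-k}$ cells $2\delta\mathbf i+[0,\delta]^k$ with $\mathbf i\in\{0,\dots,\lfloor b/(2\delta)\rfloor-1\}^k$. Let $\nu$ be the image of the uniform distribution on their union, and let $\mathcal M_0$ be its support. A *checkerboard problem* is obtained by labelling the cells and then tilting by $r$, with $\mathbf e_0$ and $\mathbf e_\perp$ the first and last coordinate vectors.

Tilting preserves $u$ and moves points by at most $\delta/2$. The map from the cells to the data therefore multiplies distances by a factor in $[1,3]$. So, tilted or not, these are $(k,A_k,\delta)$-problems for a constant $A_k$. From now on we assume $A\ge A_k$.

**Theorem 2.** *Let $0<r\le\delta/2$.*

*(a) Every $(k,A,\delta)$-problem satisfies*

$$\mathrm{Risk}_N(r)\le C\,\frac{G(r)+\tau_N}{T(c\delta)}.$$

*(b) For each integer $k\geq1$ and each $\epsilon>0$ there is $C=C(k,\epsilon)$ with the following property. Suppose that $\delta\le1/C$ and $G(r)\ge CS(C\delta)$. Then there is a checkerboard problem on which, for every $N$ with $\tau_N\le G(r)/C$,*

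$$y(x)g(x)>\tfrac14\qquad\text{and}\qquad y(x)g(\tilde x)<-\tfrac18\tag{6}$$

*with probability at least $1-\epsilon$ over the training set and the test point $x$. Here $\tilde x$ is the twin of $x$.*

Under (6), the posterior predicts the right label at $x$ and the wrong label at $\tilde x$, each with predictive probability at least $1-2N^{-1/8}$.

*Proof.* Part (a) follows from Theorem 1(a) and Lemma 4.

For (b), take $V$ from Lemma 5 with $\Delta=\Lambda\delta$, where $\Lambda=\Lambda(k,\epsilon)$ is large. We first find a labelling such that

$$\nu\{v\le0\}\le2\epsilon+4\,\nu\{v\le0,\ y=s\}\qquad\text{for all }v\in V,\ s=\pm1.\tag{7}$$

Label the cells independently and uniformly. Fix an offset in $[0,\delta]^k$, which selects one point $z_i$ in each cell. The sets $I=\{i:v(z_i)\le0\}$, $v\in V$, form a class of VC dimension at most $d_V=\dim V\le C\Lambda^{-k}n$. By Sauer's lemma there are at most $(en/d_V)^{d_V}\le e^{\epsilon n/16}$ of them [27].

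By Hoeffding's inequality, some label occupies less than a quarter of a given $I$ with probability at most $2e^{-|I|/8}$. Call the offset bad if this happens for some $I$ with $|I|\ge\epsilon n$. It is bad with probability at most $2e^{-\epsilon n/16}\le\epsilon$. By Fubini's theorem, some labelling has at most a fraction $\epsilon$ of bad offsets. Integrating over offsets gives (7).

Train on this checkerboard problem. For $z\in\mathbb S^k$ put $g_+(z)=g(z)$ and $g_-(z)=-g(Rz)$. Lemmas 1 and 3 give $\|g\|^2\le C/G(r)$. They also show that $F=\nu\{z:g_{y(z)}(z)\le1/4\}$ has expectation at most $\epsilon$.

The measure $\nu$ has bounded density on $\mathbb S^k$. So Lemma 5 provides $v_s\in V$ with

$$\nu\{|g_s-v_s|>\tfrac1{16}\}\le CS(\Lambda\delta)/G(r)\le\epsilon.$$

Applying (7) to $v_s-3/16\in V$ gives

$$\nu\{g_s\le\tfrac18\}\le\epsilon+\nu\{v_s\le\tfrac3{16}\}\le3\epsilon+4(F+\epsilon).$$

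Condition (6) says that $g_{y(z)}(z)>1/4$ and $g_{-y(z)}(z)>1/8$. It therefore fails with probability at most $23\epsilon$. Rescale $\epsilon$. $\square$

**Remark 1.** The two parts nearly match for every kernel. Comparing terms shows that $T(\delta)\le eS(\delta)$ and $S(\delta)\le T\big(\delta\sqrt{3\log(1/r)}\big)+rG(r)$. For ReLU, we show below that $S$ and $T$ have the same order.

### B. Gradient-Based Attacks

Before tilting, a checkerboard lies in a linear subspace, and the expected orthogonal gradient is zero [4]. After tilting, it lies in two subspaces at angle $r$. Write $\nabla$ for the gradient on $X$, and $\nabla^\perp$ for its component normal to the data.

**Corollary 1.** *Fix a kernel with $\kappa'(1)<\infty$, and let $r$ be small enough. Wherever (6) holds,*

$$|\langle\nabla^\perp f(x)\rangle|\ge\frac{\log N}{4r},$$

*and one geodesic step of length $r$ along $-y(x)\langle\nabla f(x)\rangle$ reduces the predictive probability of the correct label to at most $2N^{-1/16}$.*

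*Proof.* Constants here may depend on $\kappa$. Since $G(r)\ge r^2G(1)$, both $\|g\|$ and $|\nabla g|$ are $O(1/r)$. Along any great circle the kernel is $\kappa(\cos s)=\mathbb E e^{is\xi}$, for a random variable $\xi$ with $\mathbb E\xi^2=\kappa'(1)$. The first-order Taylor remainder of $g$ at distance $s\le r$ is therefore at most

$$\|g\|\,\big(\mathbb E|e^{is\xi}-1-is\xi|^2\big)^{1/2}=o(1)\qquad(r\to0).$$

By (6), the derivative of $g$ towards the twin has size at least $(3/8-o(1))/r$. That direction is within $O(r)$ of the normal, which gives the first claim. The gradient step lowers the linear approximation of $y(x)g$ at least as much as the step to the twin does. It thus reaches a point where $y(x)g\le-1/8+o(1)$. Apply part 3 of Lemma 1. $\square$

## V. The Critical Dimension

In this section constants may depend on $\kappa_1$, but not on $L$. We assume that $\kappa_1$ is not affine, that $\chi=\kappa_1'(1)$ is finite, and that $\kappa_1'$ is Hölder continuous at $1$. There are three phases.

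- *Ordered*, $\chi<1$. We set $k_c=0$.
- *Critical*, $\chi=1$. We assume that $\kappa_1'(1-u)=1-\beta u^\gamma+O(u^{2\gamma})$ with $\beta>0$ and $0<\gamma\le1$. We set $k_c=2+2\gamma$.
- *Chaotic*, $\chi>1$. By convexity, $\kappa_1$ has a unique fixed point $t_*\in[0,1)$, and $\lambda=\kappa_1'(t_*)<1$. We set $\gamma=\log(1/\lambda)/\log\chi\in(0,\infty]$ and $k_c=2+2\gamma$.

By ReLU we mean the standard prior $v_w=2$, $v_b=0$. It has $\kappa_1'(t)=1-\arccos(t)/\pi$, so it is critical with $\gamma=1/2$ and $k_c=3$. A critical activation with $\kappa_1'''(1)<\infty$, such as $\tanh$, has $k_c=4$. A centred even activation without biases, such as $|u|-\sqrt{2/\pi}$, has $\kappa_1(0)=\kappa_1'(0)=0$ and $k_c=\infty$.

Put $q_j=jp_j$, and for $t\ge2$ put

$$\Phi_L(t)=\kappa_L'(1-1/t)=\sum_jq_j(1-1/t)^{j-1}.$$

**Lemma 6.** *Let $(J,\alpha)=(L^{1/\gamma},L^{-1-1/\gamma})$ in the critical phase and $(J,\alpha)=(\chi^L,\chi^{-\gamma L})$ in the chaotic phase. If $\gamma<\infty$, there is a constant $\Lambda$ such that*

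$$\Phi_L(t)\asymp\alpha\min(t,J)^{1+\gamma}\qquad(t\ge2),\tag{8}$$

$$\sum_{j\le t}q_j\lesssim\alpha\min(t,J)^{1+\gamma}\quad(t>0),\qquad\sum_{t/\Lambda\le j\le\Lambda t}q_j\gtrsim\alpha t^{1+\gamma}\quad(2\le t\le J).\tag{9}$$

*If $\gamma=\infty$, replace it by any finite positive value. The upper bounds then hold for all $t$, and the lower bounds hold at $t=J\geq2$.*

*Proof.* Let $u_l=1-\kappa_l(1-1/t)$, with $u_0=1/t$. The chain rule gives $\Phi_L(t)=\prod_{l<L}\kappa_1'(1-u_l)$.

In the critical phase, $0<u_{l+1}<u_l$ and

$$u_{l+1}=u_l\Big(1-\frac{\beta u_l^\gamma}{1+\gamma}+O(u_l^{2\gamma})\Big).$$

So $u_{l+1}^{-\gamma}-u_l^{-\gamma}$ is a positive continuous function of $u_l\in(0,1/2]$, with a finite positive limit at $0$. Hence $u_l^{-\gamma}\asymp t^\gamma+l$. Moreover,

$$\log\kappa_1'(1-u_l)=(1+\gamma)\log(u_{l+1}/u_l)+O(u_l^{2\gamma}).$$

The errors are summable uniformly in $t$. Therefore $\Phi_L(t)\asymp(u_L/u_0)^{1+\gamma}$, which is (8).

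In the chaotic phase, fix a small $u_*>0$. While $u_l\le u_*$, both $u_{l+1}/u_l$ and $\kappa_1'(1-u_l)$ equal $\chi(1+O(u_l^{\zeta}))$, where $\zeta$ is the Hölder exponent. As $u_l$ grows geometrically, the errors are summable. This stage thus lasts $l_0=\log_\chi t+O(1)$ steps, and contributes a factor $\asymp\chi^{\min(l_0,L)}$.

Afterwards $1-u_l$ converges to $t_*$ geometrically, uniformly in $t$. If $\lambda>0$, the remaining factors multiply to $\asymp\lambda^{(L-l_0)_+}$, which gives (8). If $\lambda=0$, their product is $\lesssim\chi^{-\gamma(L-l_0)_+}$ for every finite $\gamma$. At $t=J$ there are only $O(1)$ such factors, and each is bounded below.

For $j\le t$ we have $(1-1/t)^{j-1}\ge1/e$. This gives the first bound in (9) for $t\geq2$. It extends to smaller $t$ because the sum is monotone and vanishes for $t<1$.

By that bound, the terms of $\Phi_L(t)$ with $j<t/\Lambda$ total at most $C\alpha(t/\Lambda)^{1+\gamma}$. Those with $j>\Lambda t$ total at most $C\alpha\sum_{i\ge0}(2^i\Lambda t)^{1+\gamma}e^{-2^i\Lambda}$. For large $\Lambda$ these two contributions are together at most $\Phi_L(t)/2$, and the second bound follows. $\square$

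**Theorem 3.** *Let $k\ge1$ be an integer and let $\delta$ be small enough. In the critical and chaotic phases,*

$$\sup_L r_*\asymp\begin{cases}\delta,&k<k_c,\\ \delta^{1+(k-k_c)/2},&k>k_c.\end{cases}$$

*In the ordered phase, $\sup_Lr_*\lesssim\delta^{1+k/2}$.*

*Proof.* *Lower bounds.* If $\gamma=\infty$, replace it by a finite value with $2+2\gamma>k$. Let $c$ be the constant of Theorem 2(a), and take the least $L$ with $J\ge\Lambda(c\delta)^{-2}$. Then $J\asymp\delta^{-2}$. The second bound in (9), at $t=J$, gives $T(c\delta)\gtrsim\alpha J^{\gamma-k/2}$. Summing the first bound over dyadic blocks gives

$$G(r)\le r^2\sum_jq_jj^{-k/2}\lesssim\alpha r^2\max\big(1,J^{1+\gamma-k/2}\big).$$

Hence $G(r)/T(c\delta)\lesssim r^2\max(\delta^{-2},\delta^{2\gamma-k})$. Apply Theorem 2(a).

*Upper bounds.* For $k<k_c$, use $r_*\le\delta/2$. In all phases,

$$G(r)\ge r^2\sum_jq_jj^{-1-k/2}\gtrsim r^2\Phi_L(2).$$

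If $k>2+2\gamma$, then $\Phi_L(2)\asymp\alpha$, and (9) gives

$$S(\delta)\lesssim\alpha\sum_{t=1,2,4,\dots}t^{\gamma-k/2}e^{-1/(2t\delta^2)}\lesssim\alpha\,\delta^{k-2\gamma}.$$

So Theorem 2(b) applies with $r=C\delta^{k/2-\gamma}$, at every depth.

In the ordered phase $u_l\le\chi^l$, so Hölder continuity gives $\Phi_L(2)\asymp\chi^L$. Also $\sum_jq_j=\chi^L$, whence

$$S(\delta)\le\chi^L\sup_j\, j^{-1-k/2}e^{-1/(j\delta^2)}\lesssim\chi^L\delta^{k+2}.$$

Theorem 2(b) now applies with $r=C\delta^{1+k/2}$. $\square$

### A. ReLU Networks of Every Depth

**Theorem 4.** *For ReLU, formula (1) holds for every integer $k\ge2$, all sufficiently small $\delta$ and all $L\ge1$. The constants depend only on $k$ and $A$. Both the guarantee and the attack apply to every $N$ above a polynomial in $L$ and $1/\delta$.*

*Proof.* Let $\omega(t)=\min(t^{3/2}L^{-3},\,Lt^{-1/2})$. We claim that, for some constant $\Lambda$,

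$$\sum_{t\le j<2t}q_j\lesssim\omega(t)\quad(t\ge1),\qquad\sum_{t/\Lambda\le j\le\Lambda t}q_j\gtrsim\omega(t)\quad(t\ge2).\tag{10}$$

For $t<\max(2,L^2)$ this follows from (9). For larger $t$ we have $u_l\asymp1/t$ for all $l<L$. Since $\sum_jq_j=1$, the product formula for $\Phi_L$ gives

$$\sum_jq_j\big(1-(1-1/t)^{j-1}\big)=1-\Phi_L(t)\asymp L/\sqrt t.\tag{11}$$

Thus $\sum_{j\ge t}q_j\lesssim L/\sqrt t$, a bound that is trivial for smaller $t$. In (11), the terms with $j>\Lambda t$ therefore total at most $CL/\sqrt{\Lambda t}$. Those with $j<t/\Lambda$ total at most $t^{-1}\sum_{j<t/\Lambda}jq_j\le CL/\sqrt{\Lambda t}$. Taking $\Lambda$ large proves (10).

Put $m=\min(L,1/\delta)$ and $H(m)=\sum_{1\le i\le m}i^{2-k}$. The lower bound in (10), at $t=\Lambda\delta^{-2}$, gives $T(\delta)\gtrsim\omega(\delta^{-2})\delta^{k+2}$. The upper bound gives

$$S(\delta)\lesssim\sum_{t=1,2,4,\dots}\omega(t)\,t^{-1-k/2}e^{-1/(2t\delta^2)}\lesssim\omega(\delta^{-2})\,\delta^{k+2},$$

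where $k>1$ ensures geometric decay beyond $t=\delta^{-2}$. Since $T\le eS$,

$$T(c\delta)\asymp S(C\delta)\asymp L^{-3}\delta^{k+3}m^4.\tag{12}$$

Similarly, (10) gives

$$G(r)\asymp\sum_{t=1,2,4,\dots}\omega(t)\,t^{-k/2}\min(1/t,r^2)\asymp L^{-3}r^2H\big(\min(L,1/r)\big).\tag{13}$$

Indeed, the terms equal $L^{-3}r^2t^{(3-k)/2}$ up to $t=\min(L^2,r^{-2})$, and decay geometrically afterwards.

Let $r_0^2=\delta^{k+3}m^4/H(m)$. Then $r_0$ has the order stated in (1), and $r_0\lesssim\delta$. We also have $H(\min(L,1/r_0))\asymp H(m)$. This is immediate if $L\le1/\delta$ or $k\ge4$. Otherwise it follows from $r_0\asymp\delta$ when $k=2$, and from $\log(1/r_0)\asymp\log(1/\delta)$ when $k=3$. So $G(r_0)$ has the order (12).

Finally, $H(sm)\lesssim sH(m)$ for $s\ge1$, so (13) gives $G(sr)\gtrsim sG(r)$ whenever $sr\le1$. Hence Theorem 2(a) applies at a small multiple of $r_0$. Theorem 2(b) applies at a large multiple, unless that multiple exceeds $\delta/2$, in which case the upper bound is trivial. In both cases it suffices that $\tau_N$ be at most a small multiple of (12). $\square$

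### B. Approaching the Optimal Radius

When $k_c=\infty$, the constant can be made optimal, and no regularity of $\mu$ is needed.

**Proposition 1.** *Suppose that $\kappa_1(0)=\kappa_1'(0)=0$. Let $\mathcal M$ have diameter at most $1$, with classes at distance at least $\delta$. Let $0<\xi<\delta/2$, and suppose that $\mathcal M$ is covered by $\mathcal N$ sets of diameter at most $\xi$. If $2^L\ge6N/(\delta\xi)$, then*

$$\mathrm{Risk}_N(\delta/2-\xi)\le\mathcal N/N.$$

*Proof.* Since $p(1-p)^N\le1/N$ for $p\in[0,1]$, the test point $x$ has a training point within $\xi$ except with probability $\mathcal N/N$. Suppose that it does, and let $|\tilde x-x|\le\delta/2-\xi$. Put $t_0=1-\delta^2/8$.

Some training point with label $y(x)$ has $\tilde x\cdot x_i\ge t_0$. Every training point with the other label has $\tilde x\cdot x_i\le t_0-\delta\xi/2$. All these inner products are positive. Since $p_j=0$ for $j<2^L$, the points with the other label satisfy

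$$K(\tilde x,x_i)\le e^{-2^L\delta\xi/2}\kappa(t_0)\le e^{-3N}\kappa(t_0).$$

Let $F_s=sf(\tilde x)+\sqrt{1-s^2}\,U$, where $U$ is an independent standard normal variable. Gaussian integration by parts gives

$$\frac d{ds}\langle\sigma(y(x)F_s)\rangle=\sum_iy(x)y_iK(\tilde x,x_i)\,\big\langle\sigma'(F_s)\,\sigma(-y_if(x_i))\big\rangle.$$

By (3) and the variance bound in the proof of Lemma 1, $\langle|f|\rangle\le N+1$ everywhere. We have $\sigma(t)\ge e^{-|t|}/2$ and $\sigma'(t)\ge e^{-|t|}/4$. Jensen's inequality then places each bracket in $[e^{-2N-6},1]$.

The derivative is thus at least $\kappa(t_0)(e^{-2N-6}-Ne^{-3N})>0$. The differentiated quantity equals $1/2$ at $s=0$ and $P(y(x)\mid\tilde x)$ at $s=1$. $\square$

## VI. Extension to Finite Width

Finite networks learn features, so one might hope that they avoid the obstruction in Theorem 2(b). The next lemma holds for every prior on functions.

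**Lemma 7.** *Let $N\ge n$. Suppose that the marginal likelihood is at least $e^{-\mathcal E}$ for every sample of size $N$ from $\mathcal M_0\cup R\mathcal M_0$ that is labelled $+1$ on $\mathcal M_0$ and $-1$ on $R\mathcal M_0$. Then some checkerboard problem has*

$$\mathrm{Risk}_N(0)\le8\mathcal E/n,\qquad\mathrm{Risk}_N(r)\ge1-8\mathcal E/n.$$

*Proof.* For a function $f$, let $\varepsilon_{i,+}$ and $\varepsilon_{i,-}$ be the averages of $\sigma(-f(z))$ and $\sigma(f(Rz))$ over cell $i$. Let $\mathrm{err}(f)$ be the average of these $2n$ numbers. Give the cells independent uniform labels $s_i$.

For fixed $f$, the likelihood has expectation, over the labels and the sample,

$$\mathbb E\Big(1-\frac1n\sum_i\varepsilon_{i,s_i}\Big)^N\le\prod_i\mathbb E\,e^{-\varepsilon_{i,s_i}}\le e^{-n\,\mathrm{err}(f)/2}.$$

Here we used $e^{-t}\le1-t/2$ on $[0,1]$. The posterior density with respect to the prior is at most $e^{\mathcal E}$ times the likelihood. Hence $\mathbb E\langle e^{n\,\mathrm{err}/2}\rangle\le e^{\mathcal E}$, and so $\mathbb E\langle\mathrm{err}\rangle\le2\mathcal E/n$.

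Fix a labelling for which this last bound holds. By Markov's inequality, $P(+1\mid z)>1/2$ and $P(-1\mid Rz)>1/2$ outside a set of expected $\nu$-measure at most $8\mathcal E/n$. Outside this set, the data point is classified correctly and its twin receives the other label. $\square$

Consider the ReLU network of width $w$, given by $h^0(x)=x$,

$$h^l(x)=\sqrt{2/w}\,\big(W^lh^{l-1}(x)\big)_+,\qquad f(x)=\mathbf a\cdot h^L(x),$$

with independent standard normal priors on all weights.

**Theorem 5.** *For all integers $k,L\ge1$ and all $\epsilon>0$ there is $C=C(k,L,\epsilon)$ with the following property. Let $\delta\le1/C$ and $N\ge\delta^{-k}$, and suppose that*

$$r=C\delta^{k/2}\log N\le\delta/2.$$

*Then, for every width $w\ge2$, some checkerboard problem has $\mathrm{Risk}_N(0)\le\epsilon$ and $\mathrm{Risk}_N(r)\ge1-\epsilon$.*

*Proof.* Constants in this proof depend only on $k$ and $L$. By Lemma 7, it suffices to verify its hypothesis with $\mathcal E=O(r^{-2}\log^2N)$. Note that $N\ge1/r$. The unit vector $v=\sin(r/2)\mathbf e_0-\cos(r/2)\mathbf e_\perp$ satisfies $y_i\,v\cdot x_i\ge r/3$ on every sample in question.

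*Wide networks, $w\ge C_1r^{-2}\log N$.* Daniely, Frostig and Singer [17] prove the following for unit vectors $x,z$ and $\eta\le c/L$. If $w\ge CL^2\eta^{-2}\log(L/\zeta)$, then $|h^L(x)\cdot h^L(z)-\kappa_L(x\cdot z)|\le\eta$ with probability at least $1-\zeta$.

Take $\eta=cp_1r$ with $c$ small, where $p_1=\kappa_L'(0)>0$. For large $C_1$, the estimate holds for all pairs in $\{\pm v,x_1,\dots,x_N\}$ with probability at least $1/2$. We have $\kappa_L(t)-\kappa_L(-t)\ge2p_1t$ for $t\ge0$. So on this event the vector $\mathbf b=h^L(v)-h^L(-v)$ satisfies

$$|\mathbf b|\le3,\qquad y_i\,\mathbf b\cdot h^L(x_i)\ge p_1r/3 .$$

Given the hidden weights, $f$ is a GP with variance at most $2$ on the sample. The first inequality in (4), with $B=9/(p_1r)$, gives the required bound.

*Narrow networks, $w<C_1r^{-2}\log N$.* Use two neurons in each layer to carry $(v\cdot x)_+$ and $(-v\cdot x)_+$, with incoming weight vectors of length $\sqrt{w/2}$. Give them the output weights $\pm3r^{-1}\log N$, and set the other output weights to zero. Then $y_if(x_i)\ge\log N$, whatever the remaining weights are. This prescribes $O(w)$ weights, of total squared norm $O(w+r^{-2}\log^2N)$.

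Consider the event that each prescribed weight is within $N^{-C_2}$ of its value, and that all other weights are at most $N$ in absolute value. Since $w=O(N^3)$, the second condition has probability bounded below. The event therefore has prior probability at least

$$\exp\big(-O(w\log N+r^{-2}\log^2N)\big)=\exp\big(-O(r^{-2}\log^2N)\big).$$

On it, the output is $N^{O(1)}$-Lipschitz in the weights. For large $C_2$ we thus have $y_if(x_i)\ge\log N-1$, and the likelihood is at least $e^{-e}$. $\square$

For $k\ge3$ and $N$ polynomial in $1/\delta$, the radius in Theorem 5 is $o(\delta)$, uniformly in the width.

## VII. Consequences and Limitations

- **Robustness without adversarial training.** Below the critical dimension, ordinary Bayesian inference at a suitable depth resists all attacks of size $c\delta$, whether or not they use gradients. This proves a strong form of the expectation in [3], [4] in that range.
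- **Near-flatness does not suffice.** Interpolate the tilt angle smoothly between the cells. This places a checkerboard on a connected smooth manifold within $C^2$-distance $O(r/\delta^2)$ of the untilted one. For ReLU at fixed depth and $k\ge2$, that distance tends to zero at $r\asymp\delta^{(k+3)/2}$. By Corollary 1, the expected orthogonal gradient diverges at the same time. So the subspace theorem of [4] has no version that is uniform over manifolds $C^2$-close to a subspace.
- **Predictive confidence need not reveal the attack.** In Theorem 2(b) inference is exact, and the predictive probability of the wrong label tends to one as data are added.
- **Robustness has a statistical price.** The negative log marginal likelihood is the cumulative predictive log loss. By Lemma 7, any prior that is robust on all checkerboards incurs a loss of order at least $\delta^{-k}$ on some linearly separable sample.
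- **Scope.** We treat noiseless binary labels and Euclidean attacks on normalised inputs. The radius $r_*$ is a worst case, and a given problem may be more robust, as Theorem 1(a) quantifies. We do not track how the constants depend on $k$. The matching bounds concern fully connected networks whose width tends to infinity at each fixed depth. At finite width we prove only an upper bound on the radius.

## VIII. Conclusions

The worst-case robustness of an infinitely-wide Bayesian network is set by the intrinsic dimension of the data and by the power series of its kernel. Depth yields a radius of optimal order below a critical dimension, and cannot do so above it. That dimension is three for ReLU, but the choice of activation can make it infinite. The sharp radius at finite width, and the critical dimension of convolutional priors, remain open.
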